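\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath, xspace}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\axiom}[1]{\texttt{#1}\xspace}
\newcommand{\ADD}{\axiom{Additivity}}
\newcommand{\DUM}{\axiom{Dummy}}
\newcommand{\ASI}{\axiom{Affine Scale Invariance}}
\newcommand{\CON}{\axiom{Conditional Nonnegativity}}
\newcommand{\ANON}{\axiom{Anonymity}}
\newcommand{\MAR}{\axiom{Marginality}}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Axiomatic Attribution Beyond Multilinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

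\begin{abstract}
Sun and Sundararajan showed that five axioms determine how every change in a function $f$ is attributed to its variables exactly when $f$ is multilinear plus additively separable. We find out how much the same axioms, with affine invariance taken to include reflections, determine for an arbitrary $C^1$ function. First, if $f$ is $C^3$, any two methods satisfying the axioms differ by at most $1/12$ times an explicit sum of mixed third derivatives. The sum vanishes on the class of Sun and Sundararajan, and the constant is optimal in every dimension. Second, for any prescribed set of initial values, we find all $f$ whose attributions are unique. For one initial value, as in cost sharing, these include all sums of $C^1$ functions of products of the increments. Two initial values that differ in every coordinate already force $f$ to be multilinear plus additively separable. Third, we classify the spaces of functions on which two methods satisfying the axioms agree for all changes that move every variable.
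\end{abstract}

\maketitle

\section{Introduction}

\subsection{How much do the axioms determine?}

Let $f:\RR^n\to\RR$ be a \emph{characteristic function} whose argument moves from an initial value $r$ to a final value $s$. An \emph{attribution method} assigns to each variable a number $z_i(r,s,f)$, subject to the \emph{completeness} condition $\sum_i z_i(r,s,f)=f(s)-f(r)$. Throughout, $n\ge2$, characteristic functions are $C^1$, and methods are defined for all $r$, $s$ and $f$.

A function is \emph{multilinear} if it is a polynomial of degree at most one in each variable, and \emph{additively separable} if it is a sum of functions of one variable. Sun and Sundararajan \cite[Corollary 4.3]{SS} proved that five natural axioms leave only one method on sums of these two kinds of function. They also proved that for any other smooth $f$, two standard methods satisfying the axioms disagree at some pair $(r,s)$ \cite[Theorem 4.4]{SS}. These results do not say how large the disagreement can be, or whether it occurs at the initial values one actually uses.

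\begin{example}\label{ex:cyl}
The material cost of a cylindrical part of radius $x_1$ and length $x_2$ is $f=x_1^2x_2$ in suitable units. A redesign from $r=(10,20)$ to $s=(11,22)$ raises the cost by $662$. The uniqueness theorem of \cite{SS} does not apply to $f$. Nevertheless, Theorem~\ref{extreme} below shows that the attributions to the radius allowed by the axioms form the short interval $[441,\,441\frac13]$.
\end{example}

\subsection{Axioms}

We write $[r,s]$ for the closed box with opposite corners $r$ and $s$, and call a method \emph{admissible} if it satisfies the five axioms of \cite{SS}.
\begin{itemize}
\item \DUM: If $f$ is independent of $x_i$, then $z_i(r,s,f)=0$.
\item \ADD: $z(r,s,f+g)=z(r,s,f)+z(r,s,g)$.
\item \CON: If $f$ is non-decreasing in $x_i$ on $[r,s]$, then $z_i(r,s,f)\ge0$ when $s_i\ge r_i$, and $z_i(r,s,f)\le0$ when $s_i\le r_i$.
\item \ASI: If $T$ replaces one coordinate $x_j$ by $cx_j+d$, where $c\ne0$, then $z(Tr,Ts,f\circ T^{-1})=z(r,s,f)$.
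\item \ANON: $z(Pr,Ps,f\circ P^{-1})=Pz(r,s,f)$ for every permutation matrix $P$.
\end{itemize}
We also use a version of an axiom of Young \cite{Young}.
\begin{itemize}
\item \MAR: If $f-g$ is independent of $x_i$ on $[r,s]$, then $z_i(r,s,f)=z_i(r,s,g)$.
\end{itemize}
It follows from \ADD together with \CON applied to $\pm(f-g)$.

\begin{remark}
In \cite{SS}, \ASI is stated for $c>0$. We allow $c<0$, as in \cite{LR}, because this is already needed for the uniqueness theorem of \cite{SS}. Indeed, consider the method that moves the increasing variables one at a time in random order, then does the same with the decreasing ones, and credits each variable with the expected change that it causes. It satisfies all the axioms if $c>0$ is required. For $f=x_1x_2$, $r=(0,1)$ and $s=(1,0)$ it gives $(1,-1)$, whereas the method of \cite{SS} gives $(\frac12,-\frac12)$.
\end{remark}

\subsection{Two admissible methods}

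Put $\delta=s-r$. The \emph{Aumann-Shapley} method \cite{AS}, known in machine learning as Integrated Gradients \cite{STY}, is
\[
z_i^{AS}(r,s,f)=\delta_i\int_0^1\partial_if(r+t\delta)\,dt.
\]
The \emph{Shapley-Shubik} method $z^{SS}$ (see \cite{FM}), also called Baseline Shapley \cite{SN}, moves the variables from $r_j$ to $s_j$ one at a time in a uniformly random order. It assigns to $x_i$ the expected change in $f$ when $x_i$ moves. Both methods are admissible.

\subsection{Statement of results}

Our main result is a sharp quantitative form of the uniqueness theorem. Theorem~\ref{main} states that for any two admissible methods $z,w$ and any $C^3$ function $f$,
\begin{equation}\label{eq:main}
|z_i(r,s,f)-w_i(r,s,f)|\le\frac1{12}\sum_{j\ne i}|\delta_i\delta_j|\,\max_{[r,s]}\big|\delta_i\,\partial_{iij}f-\delta_j\,\partial_{ijj}f\big|.
\end{equation}
The right side is zero if $f$ is multilinear plus additively separable, and the constant $1/12$ is optimal for every $n$. The reason behind the bound is that, under a sign condition on the mixed second derivatives, \emph{every} admissible attribution lies between those of Shapley-Shubik and Aumann-Shapley (Theorem~\ref{extreme}). On the way we give a necessary and sufficient condition for uniqueness at a single triple $(r,s,f)$ (Corollary~\ref{single}).

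We next treat a prescribed set $R$ of initial values, with the final value ranging over a box $Q\supset R$. Here and below, $Q$ is a product of $n$ closed intervals of positive, possibly infinite, length.

\begin{define}
Let $r\in Q$ and $\emptyset\ne S\subset\{1,\dots,n\}$, and put $p_S(x)=\prod_{j\in S}(x_j-r_j)$. A \emph{product term} for $S$ based at $r$ is a $C^1$ function of the variables $x_j$, $j\in S$, which on $Q$ depends only on $p_S$ and the signs of its factors, and vanishes where $p_S=0$.
\end{define}

The basic example is $g(p_S)$, where $g$ is any $C^1$ function with $g(0)=0$. Theorem~\ref{baselines} shows that the attributions of a $C^1$ function $f$ are unique on $R\times Q$ if and only if, on $Q$, it is the sum of a multilinear function, an additively separable function, and product terms in the coordinates that are constant on $R$. This strengthens both halves of the theorem of \cite{SS}, which is the case $R=Q=\RR^n$. For one initial value, uniqueness holds on a much larger class, and with \MAR in place of \ADD and \CON. For the converse, it is enough that $z^{AS}$ and $z^{SS}$ agree from two initial values having at most one coordinate in common (Corollary~\ref{two}).

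Finally, we replace $z^{AS}$ and $z^{SS}$ by any two admissible methods, and ask for which $C^1$ functions they agree on all changes that move every variable. Theorem~\ref{classify} lists the possible answers. They are exactly the solution spaces of finite, permutation-invariant systems of equations $\partial^\alpha f=0$ in which each $\alpha$ has two different nonzero entries.

\subsection{Relation to earlier work}

\subsubsection{Axiomatizations}
For general functions, earlier work obtains uniqueness by adding or strengthening an axiom. Demand monotonicity leads to Shapley-Shubik, while proportionality or symmetric monotonicity leads to Aumann-Shapley; see Friedman and Moulin \cite{FM}, Sundararajan and Najmi \cite{SN}, and Lundstrom and Razaviyayn \cite{LR}. We keep the axioms fixed and measure the freedom that they leave. Representations of additive methods as mixtures of monotone path methods are due to Friedman \cite{Fri} in cost sharing, and to Lundstrom, Huang and Razaviyayn \cite{LHR} in attribution. Our preparatory Theorem~\ref{range} is a symmetric counterpart of these results, with a direct proof.

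\subsubsection{Agreement of Aumann-Shapley and Shapley-Shubik}
Agreement on multilinear functions goes back to G.~Owen \cite{Owen}, and Hama, Mase and A.~Owen \cite{HMO} give further sufficient conditions on the unit cube. It is known that Aumann-Shapley divides a monomial based at $r$ in proportion to its exponents, while Shapley-Shubik divides it equally \cite{Deng, LRsyn}. For a fixed initial value, this settles when these two methods agree on a polynomial. Feng et al.\ \cite{Feng} give examples of agreement and disagreement, and leave the full list of cases undetermined. A footnote in \cite{SS} points out that the proof of the converse given there needs varying initial values, and so does not apply to cost sharing. Theorem~\ref{baselines} covers that case.

\subsubsection{Agreement of other methods}
The remark after \cite[Theorem 4.4]{SS} raises the problem of comparing other path methods. Theorem~\ref{kernel} solves it for the affine path methods of \cite{SS}; we do not treat families of paths without affine invariance. The idea that invariance under translations and coordinate dilations reduces such a question to monomials is that of Pinkus \cite{Pinkus}.

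\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $e_j$ for the coordinate vectors, $\one_K=\sum_{j\in K}e_j$, and $\one=(1,\dots,1)$. The product $\delta x$ of two vectors is taken coordinatewise, as is the order on multi-indices $\alpha\in\NN^n$, where $0\in\NN$. For a permutation $\sigma$ we set $x_\sigma=(x_{\sigma(1)},x_{\sigma(2)},\dots)$ and $F^\sigma(x)=F(x_\sigma)$. The map $\tau_{ij}$ exchanges coordinates $i$ and $j$. We write $B_mG$ for the Bernstein polynomial of $G$, whose properties (B1)--(B3) are recalled in Appendix~\ref{app}.

\section{The attributions allowed by the axioms}

\subsection{Reduction to the unit cube}

Given $(r,s,f)$, let $K=\{j:\delta_j\ne0\}$, let $k=|K|$, and define the \emph{normalized function} $F(x)=f(r+\delta x)$. Under \MAR, the vector $z(r,s,f)$ depends only on the restriction of $f$ to $[r,s]$. If \ASI also holds, then translating all coordinates and rescaling those in $K$ gives
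\begin{equation}\label{eq:norm}
z(r,s,f)=z(0,\one_K,F).
\end{equation}
We regard $F$ as a function of the $k$ variables in $K$.

\begin{define}
A \emph{rule} in dimension $k$ is an additive map $\zeta:C^1(\RR^k)\to\RR^k$ which is
\begin{itemize}
\item complete: $\sum_i\zeta_i(F)=F(\one)-F(0)$;
\item positive: $\zeta_i(F)\ge0$ if $\partial_iF\ge0$ on $[0,1]^k$;
\item symmetric: $\zeta_{\sigma(i)}(F^\sigma)=\zeta_i(F)$ for all $\sigma\in S_k$.
\end{itemize}
\end{define}

By (\ref{eq:norm}) and \ANON, an admissible method determines one rule $\zeta$ in each dimension $k\in[n]$, such that $z_i(r,s,f)=\zeta_i(F)$ for $i\in K$. For $i\notin K$ we have $z_i(r,s,f)=0$ by \CON. Conversely, for any choice of one rule in each dimension, these formulas define an admissible method. We may therefore work with rules. Those of $z^{AS}$ and $z^{SS}$ are denoted $\zeta^{AS}$ and $\zeta^{SS}$.

\begin{lemma}\label{cont}
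An additive, complete and positive map $\zeta$ is linear, and $|\zeta_i(F)|\le\max_{[0,1]^k}|\partial_iF|$.
\end{lemma}
\begin{proof}
If $\partial_jF=0$ on the cube, positivity for $\pm F$ gives $\zeta_j(F)=0$. Completeness then gives $\zeta_i(cx_i)=c$ for all real $c$. The bound follows from positivity for $cx_i\pm F$ with $c=\max|\partial_iF|$. Thus $t\mapsto\zeta_i(tF)$ is additive and continuous, hence linear.
\end{proof}

\subsection{The range of admissible attributions}

Fix $F$ and $i\in[k]$, and define
\[
F_a=\frac1{(k-1)!}\sum_{\sigma(i)=a}F^\sigma\quad(a\in[k]),\qquad
\omega=\sum_{a=1}^k\omega_a\,dx_a=\frac1k\sum_{a=1}^k\partial_aF_a\,dx_a.
\]
In particular, $F_i$ is the average of $F$ over permutations of the other variables, and $\zeta_i(F_i)=\zeta_i(F)$ for every rule. The form $\omega$ is the average of the pullbacks of $\partial_iF\,dx_i$ under the maps $x\mapsto x_\sigma$, so it is invariant under these maps.

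A \emph{monotone path} is a polygonal path in the cube that is non-decreasing in each coordinate. It is an \emph{$m$-lattice path} if it starts at $0$ and consists of steps $e_a/m$. For a monotone path $\gamma$ from $0$ to $\one$, the formula
\[
\zeta_j^\gamma(H)=\frac1{k!}\sum_{\sigma\in S_k}\int_{\gamma_\sigma}\partial_jH\,dx_j
\]
defines a rule, and $\zeta^\gamma_i(F)=\int_\gamma\omega$. The diagonal gives $\zeta^{AS}$, and any path along edges of the cube gives $\zeta^{SS}$.

\begin{theorem}\label{range}
As $\zeta$ runs over all rules, $\zeta_i(F)$ fills the closed interval from $\inf_\gamma\int_\gamma\omega$ to $\sup_\gamma\int_\gamma\omega$, where $\gamma$ runs over the $m$-lattice paths from $0$ to $\one$ for all $m\ge1$.
\end{theorem}
\begin{proof}
The set of rules is convex. It is compact under pointwise convergence by Lemma~\ref{cont} and Tychonoff's theorem. Hence the values $\zeta_i(F)$ form a closed interval containing every $\int_\gamma\omega$. It remains to bound $\zeta_i(F)$ by the supremum, since the lower bound then follows on replacing $F$ by $-F$.

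For $x$ in the grid $\{0,\frac1m,\dots,1\}^k$, let $G(x)$ be the maximum of $k\int_\gamma\omega$ over $m$-lattice paths from $0$ to $x$. Then $G(0)=0$, and $G$ is symmetric because $\omega$ is invariant. Appending a step to an optimal path gives
\[
G(x+e_i/m)-G(x)\ge F_i(x+e_i/m)-F_i(x).
\]
By (B2), the polynomial $B_mG-B_mF_i$ is non-decreasing in $x_i$ on the cube. Positivity, symmetry, completeness and (B1) now yield
\[
\zeta_i(B_mF_i)\le\zeta_i(B_mG)=\frac{G(\one)}k\le\sup_\gamma\int_\gamma\omega .
\]
As $m\to\infty$, the left side tends to $\zeta_i(F_i)=\zeta_i(F)$ by (B3) and Lemma~\ref{cont}.
\end{proof}

\begin{cor}\label{single}
All rules give the same value $\zeta_i(F)$ if and only if there is a symmetric function $G$ on $[0,1]^k$ such that $F_i-G$ is independent of $x_i$ there. The value is then $(G(\one)-G(0))/k$.
\end{cor}
\begin{proof}
Given such a $G$, we have $\zeta_i(B_mF_i)=\zeta_i(B_mG)=(G(\one)-G(0))/k$, and we let $m\to\infty$. Conversely, suppose that all rules agree. Two monotone paths from $0$ to $x$ can be continued to $\one$ by the same segment, so $G(x)=k\int_0^x\omega$ does not depend on the monotone path used. This $G$ is symmetric, and it has the same increments as $F_i$ in the direction $e_i$.
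\end{proof}

\subsection{The two extreme methods}

For a $C^2$ function $F$ and $j\ne i$, put
\[
D_jF(x)=(\partial_{ij}F)(x)-(\partial_{ij}F)(\tau_{ij}x).
\]
A sign condition on these functions lets us solve both optimization problems of Theorem~\ref{range}.

\begin{theorem}\label{extreme}
Let $F$ be $C^2$. Suppose that $D_jF(x)\ge0$ for all $j\ne i$ and all $x\in[0,1]^k$ with $x_i\ge x_j$. Then every rule satisfies
\[
\zeta_i^{SS}(F)\le\zeta_i(F)\le\zeta_i^{AS}(F).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{range}, it suffices to prove these bounds for $\int_\gamma\omega$, where $\gamma$ is an $m$-lattice path from $0$ to $\one$. Put $h=1/m$.

\medskip
\noindent\textit{Step 1: Exchanging two steps}

For $a\ne b$, pair each $\sigma$ satisfying $\sigma(i)=a$ with $(a\,b)\circ\sigma$. This gives
\[
\partial_b\omega_a(x)-\partial_a\omega_b(x)=\frac1{k!}\sum_{\sigma(i)=a}\big(D_{\sigma^{-1}(b)}F\big)(x_\sigma).
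\]
In each term, coordinates $i$ and $\sigma^{-1}(b)$ of $x_\sigma$ are $x_a$ and $x_b$. The sum is therefore non-negative where $x_a\ge x_b$.

Let $x$ be a grid point with $1>x_a>x_b$. The square at $x$ spanned by $he_a$ and $he_b$ lies in that region. By Green's theorem, the integral of $\omega$ along the steps $he_b,he_a$, minus its integral along the steps $he_a,he_b$, is the integral of $\partial_b\omega_a-\partial_a\omega_b$ over the square. So moving the smaller coordinate first gives at least as large an integral.

\medskip
\noindent\textit{Step 2: The upper bound}

Define the \emph{level} of a step to be the value of the moving coordinate when the step begins. Two consecutive steps with strictly decreasing levels have different directions. Exchanging them preserves their levels and, by Step 1, does not decrease the integral. After finitely many exchanges the levels are non-decreasing, and the path then visits every diagonal grid point.

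Between two successive diagonal grid points, this path and the diagonal lie in a common cube of side $h$, and each coordinate increases by $h$ along both. Their total integrals thus differ by at most $k\epsilon_m$, where $\epsilon_m$ is the largest oscillation of any $\omega_a$ on such a cube. Hence $\int_\gamma\omega\le\zeta_i^{AS}(F)+k\epsilon_m$. The path $\gamma$ is also an $m'$-lattice path for each multiple $m'$ of $m$, and $\epsilon_{m'}\to0$. The upper bound follows.

\medskip
\noindent\textit{Step 3: The lower bound}

Replace each grid point of $\gamma$ by its decreasing rearrangement. The two ends $x$ and $x+he_a$ of a step are sorted by a common permutation, namely one that lists $a$ first among the indices $l$ with $x_l=x_a$. We therefore obtain a lattice path in the chamber $x_1\ge\dots\ge x_k$. Its integral is unchanged, because $\omega$ is invariant.

Suppose this path takes a step $he_b$ from $x$, followed by a step $he_a$ with $a<b$. Since $x+he_b$ lies in the chamber, $x_a>x_b$, and exchanging the steps does not increase the integral. The new vertex $x+he_a$ lies in the chamber, because $x$ and $x+he_a+he_b$ do. After finitely many exchanges the directions occur in the order $1,\dots,k$. The path then follows edges of the cube, and its integral is $\zeta_i^{SS}(F)$.
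\end{proof}

\begin{example}
If $F=x^\alpha$, where all $k$ exponents are positive and $\alpha_i$ is the largest, the admissible attributions to $x_i$ are exactly the numbers in $[1/k,\ \alpha_i/|\alpha|]$. In Example~\ref{ex:cyl} we have $D_2F=4(x_1-x_2)$, and the two endpoints are $441$ and $441\frac13$.
\end{example}

\subsection{Main result}

Every $C^3$ function satisfies the hypothesis of Theorem~\ref{extreme} once a suitable cubic is added to it. This leads to a bound with no sign condition.

\begin{theorem}\label{main}
Inequality (\ref{eq:main}) holds for all admissible methods $z,w$, all $C^3$ functions $f$, all $r,s\in\RR^n$, and all $i$. It is an equality for $z=z^{AS}$, $w=z^{SS}$ and
\[
f(x)=(x_i-r_i)^2\sum_{j\ne i}c_j(x_j-r_j),\qquad\text{where } c_j\delta_j\ge0\text{ for all } j\ne i.
\]
\end{theorem}
\begin{proof}
Both sides vanish if $\delta_i=0$, so let $i\in K$. Let $F$ be the normalized function, and put
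\[
M_j=\max_{[0,1]^k}|\partial_{iij}F-\partial_{ijj}F|,\qquad M=\sum_{j\ne i}M_j,\qquad q(x)=\frac{x_i^2}2\sum_{j\ne i}M_jx_j.
\]
By the chain rule, the right side of (\ref{eq:main}) is $M/12$. For $k=1$ there is only one rule, so assume $k\ge2$.

We have $x-\tau_{ij}x=(x_i-x_j)(e_i-e_j)$. For $x_i\ge x_j$, the mean value theorem therefore gives
\[
|D_jF(x)|\le M_j(x_i-x_j)=D_jq(x).
\]
So Theorem~\ref{extreme} applies to both $q+F$ and $q-F$.

For a rule $\zeta$, the number $\theta(\zeta)=\zeta_i(x_i^2x_j)$ is the same for all $i\ne j$ by symmetry, and $\zeta_i(q)=\theta(\zeta)M/2$. Direct computation gives $\theta(\zeta^{SS})=\frac12$ and $\theta(\zeta^{AS})=\frac23$. The inequalities of Theorem~\ref{extreme} for $q\pm F$ now read
\begin{equation}\label{eq:theta}
|\zeta_i(F)-\zeta_i^{SS}(F)|\le\Big(\theta(\zeta)-\frac12\Big)\frac M2,\qquad
|\zeta_i(F)-\zeta_i^{AS}(F)|\le\Big(\frac23-\theta(\zeta)\Big)\frac M2 .
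\end{equation}
The two right sides add up to $M/12$. Let $\eta$ be a second rule. Applying the triangle inequality once through $\zeta^{SS}_i(F)$ and once through $\zeta^{AS}_i(F)$, and adding, we get $2|\zeta_i(F)-\eta_i(F)|\le M/12+M/12$. This proves (\ref{eq:main}). For the displayed cubic, both sides equal $\frac16\delta_i^2\sum_{j\ne i}c_j\delta_j$.
\end{proof}

\section{Uniqueness for prescribed initial values}

\subsection{Methods that satisfy \MAR}

The uniqueness half of our characterization adapts the induction of Young \cite{Young}. Product terms take the place of unanimity games.

\begin{lemma}\label{young}
Let $r,s\in Q$. Suppose that $f=c+\sum_Sh_S$ on $Q$, where $c$ is a constant and $h_S$ is a product term for $S$ based at $r$. Then every method satisfying \DUM, \MAR, \ASI and \ANON gives
\begin{equation}\label{eq:split}
z_i(r,s,f)=\sum_{S\ni i}\frac{h_S(s)}{|S|}.
\end{equation}
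\end{lemma}
\begin{proof}
By (\ref{eq:norm}) we may work on $[0,\one_K]$, and only values on this box matter. There $H_S(x)=h_S(r+\delta x)$ vanishes unless $S\subset K$. If $S\subset K$, then $H_S$ is a function of $\prod_{j\in S}x_j$ on the box, and so is symmetric in the variables of $S$.

We induct on the number of terms $H_S$ with $S\subset K$. If there are none, \DUM applies. Otherwise let $I$ be the intersection of the sets $S$ that occur. For $i\notin I$, \MAR lets us delete a term with $i\notin S$, and (\ref{eq:split}) follows by induction. For $i\in I$, the left side of (\ref{eq:split}) does not depend on $i$ by \ANON, and neither does the right side. Summed over all $i\in[n]$, both sides give $f(s)-f(r)$. Hence they agree on $I$ as well.
\end{proof}

\begin{remark}
If $f$ is multilinear plus additively separable, the proof uses the axioms only for functions of that form. It therefore also covers methods that are defined only on that class, as in \cite{SS}.
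\end{remark}

\subsection{The exact domain of uniqueness}

\begin{theorem}\label{baselines}
Let $R\subset Q$ be nonempty, let $J$ be the set of coordinates that are constant on $R$, and let $f$ be $C^1$. The following are equivalent.
\begin{itemize}
\item[(a)] All admissible methods agree on $(r,s,f)$ for all $r\in R$ and $s\in Q$.
\item[(b)] $z^{AS}(r,s,f)=z^{SS}(r,s,f)$ for all $r\in R$ and $s\in Q$.
\item[(c)] On $Q$, the function $f$ is the sum of a multilinear function, a $C^1$ additively separable function, and product terms for the sets $S\subset J$ with $|S|\ge2$, based at a point of $R$.
\end{itemize}
\end{theorem}
\begin{proof}
A product term for $S\subset J$ based at one point of $R$ is based at every point of $R$. A multilinear or additively separable function is a constant plus a sum of product terms based at any point we like. So (c) implies (a) by Lemma~\ref{young}. Clearly (a) implies (b). Now assume (b).

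\medskip
\noindent\textit{Step 1: Separating the interactions}

Fix $r\in R$, and let $\Pi_j$ be the operator that substitutes $r_j$ for $x_j$. We use the anchored decomposition (see \cite{KSWW})
\[
f=\sum_{S\subset[n]}f_S,\qquad f_S=\prod_{j\in S}(1-\Pi_j)\prod_{j\notin S}\Pi_j\,f.
\]
The $C^1$ function $f_S$ depends only on the variables in $S$, and vanishes if $x_j=r_j$ for some $j\in S$. A function on $Q$ has only one decomposition with these two properties, as one sees by applying the same operators to it.

When variables move one at a time, $f_S$ stays zero until the last variable of $S$ moves. Hence for $i\in S$,
\[
z_i^{AS}(r,s,f_S)-z_i^{SS}(r,s,f_S)=\delta_i\int_0^1\partial_if_S(r+t\delta)\,dt-\frac{f_S(s)}{|S|},
\]
while for $i\notin S$ the difference is zero. As a function of $s$, this difference has the two properties above. The sum over $S$ vanishes on $Q$ by (b), so each difference vanishes on $Q$.

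\medskip
\noindent\textit{Step 2: One initial value}

Replacing $s$ by $r+\lambda\delta$ with $0\le\lambda\le1$, we obtain
\[
\int_0^\lambda\delta_i\,\partial_if_S(r+t\delta)\,dt=\frac{f_S(r+\lambda\delta)}{|S|}\qquad(i\in S).
\]
The right side does not involve $i$. Differentiating at $\lambda=1$ from the left shows that on $Q$,
\begin{equation}\label{eq:X}
X_{ij}f_S=0\quad\text{for } i,j\in S,\qquad\text{where } X_{ij}=(x_i-r_i)\partial_i-(x_j-r_j)\partial_j.
\end{equation}
Prescribe a nonzero sign for each $x_j-r_j$, $j\in S$. On the corresponding part of $Q$, the coordinates $y_j=\log|x_j-r_j|$ range over a convex set, and (\ref{eq:X}) says that the derivatives $\partial f_S/\partial y_j$ are all equal. So $f_S$ depends there only on $\sum_{j\in S}y_j=\log|p_S|$. Thus $f_S$ is a product term for every nonempty $S$.

\medskip
\noindent\textit{Step 3: A second initial value}

It remains to show that if $|S|\ge2$ and $S\not\subset J$, then $f_S$ is a constant multiple of $p_S$ on $Q$. We use downward induction on $S$, so assume this for all $T\supsetneq S$. Choose $i\in S\setminus J$ and $r'\in R$ with $r_i'\ne r_i$, and put $a=r'-r$. Primes denote objects based at $r'$. We work with distributions on the interior of $Q$, and set $\partial_S=\prod_{j\in S}\partial_j$ and $u=\partial_Sf_S$.

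Apply $\prod_{j\in S}(1-\Pi_j')\prod_{j\notin S}\Pi_j'$ to $f=\sum_Tf_T$. The terms with $T\not\supset S$ are annihilated. By induction, those with $T\supsetneq S$ become constant multiples of $p_S'$. The term $f_S$ changes only by functions that each omit a variable of $S$. Hence $\partial_Sf_S'=u+\text{const}$.

Let $j\in S\setminus\{i\}$. We have $[\partial_i,X_{ij}]=\partial_i$ and $[\partial_j,X_{ij}]=-\partial_j$, so $X_{ij}$ commutes with $\partial_i\partial_j$, and hence with $\partial_S$. The same is true of $X'_{ij}$. Equation (\ref{eq:X}) at $r$ and at $r'$ now gives $X_{ij}u=X_{ij}'u=0$. Therefore $u$ is also annihilated by
\[
Y=X_{ij}-X'_{ij}=a_i\partial_i-a_j\partial_j\qquad\text{and}\qquad[Y,X_{ij}]=a_i\partial_i+a_j\partial_j.
\]
Since $a_i\ne0$, we get $\partial_iu=0$. Then $X_{ij}u=0$ gives $(x_j-r_j)\partial_ju=0$ for all $j\in S$.

\medskip
\noindent\textit{Step 4: Integrating back}

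The hyperplanes $x_j=r_j$, $j\in S$, cut the interior of $Q$ into open boxes. The distribution $u$ does not depend on the variables outside $S$, so by Step 3 it equals a constant $c_O$ on each such box $O$. The continuous function $v=f_S-c_Op_S$ then satisfies $\partial_Sv=0$ on $O$.

By mollification, the mixed difference of $v$ in the variables of $S$ vanishes over every closed box in $O$. By continuity, the same holds in $\overline O$. For $x\in\overline O$, take this difference between $r_j$ and $x_j$ for $j\in S$. All terms but $v(x)$ are zero, so $v(x)=0$.

Finally, let two of the boxes share a facet in the hyperplane $x_j=r_j$. From within $O$, the derivative $\partial_jf_S$ tends on this facet to $c_O\prod_{l\in S\setminus\{j\}}(x_l-r_l)$. As $f_S$ is $C^1$, the two boxes have the same constant. So all $c_O$ coincide, which completes the induction and proves (c).
\end{proof}

\begin{cor}\label{two}
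Let $r,r'\in Q$ agree in at most one coordinate, and let $f$ be $C^1$. If $z^{AS}$ and $z^{SS}$ agree on $(r,s,f)$ and on $(r',s,f)$ for all $s\in Q$, then $f$ is multilinear plus additively separable on $Q$. This implication fails whenever $r$ and $r'$ agree in two coordinates.
\end{cor}
\begin{proof}
Apply Theorem~\ref{baselines} with $R=\{r,r'\}$. If $|J|\le1$, no product terms occur in (c). If $J$ contains two indices $i,j$, then $(x_i-r_i)^2(x_j-r_j)^2$ is a counterexample.
\end{proof}

\begin{example}
Cost sharing corresponds to $R=\{0\}$ and $Q=[0,\infty)^n$. The Aumann-Shapley and Shapley-Shubik shares of a $C^1$ cost function agree at every demand vector if and only if
\[
f(x)=f(0)+\sum_{S\ne\emptyset}g_S\Big(\prod_{j\in S}x_j\Big)\quad\text{on } Q,
\]
with $C^1$ functions $g_S$ vanishing at $0$. Every admissible method then divides each term equally among the members of $S$.
\end{example}

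\section{When do two admissible methods agree?}

The axioms impose no relation between the rules in different dimensions, so we compare methods on changes that move all $n$ variables. Let
\[
E(z,w)=\{f\in C^1(\RR^n): z(r,s,f)=w(r,s,f)\text{ whenever } r_j\ne s_j\text{ for all } j\}.
\]
For methods that are continuous in $(r,s)$, such as $z^{AS}$, $z^{SS}$ and the affine path methods of \cite{SS}, this is the same as agreement for all $r$ and $s$. For $A\subset\NN^n$, let $N(A)$ be the space of $C^1$ functions with $\partial^\alpha f=0$, in the sense of distributions, for all $\alpha\in A$.

\begin{theorem}\label{kernel}
Let $z$ and $w$ satisfy \ADD, \CON and \ASI. Put $L(F)=z(0,\one,F)-w(0,\one,F)$, and let $A$ be the set of minimal elements of $\{\alpha:L(x^\alpha)\ne0\}$. Then $A$ is finite and $E(z,w)=N(A)$.
\end{theorem}
\begin{proof}
Every antichain in $\NN^n$ is finite, by Dickson's lemma. By Lemma~\ref{cont}, $L$ is linear and continuous in the $C^1$ norm on the cube. By (\ref{eq:norm}) and this continuity, $f\in E(z,w)$ if and only if
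\begin{equation}\label{eq:L}
L\big(x\mapsto f(r+\delta x)\big)=0\quad\text{for all } r,\delta\in\RR^n.
\end{equation}
Both $E(z,w)$ and $N(A)$ are translation-invariant subspaces that are closed under local $C^1$ convergence. By mollification, it suffices to show that they contain the same $C^\infty$ functions.

If a smooth $f$ satisfies (\ref{eq:L}), applying $\partial^\alpha$ in the variable $\delta$ at $\delta=0$ gives $\partial^\alpha f(r)\,L(x^\alpha)=0$. So $f\in N(A)$.

Conversely, let $f\in N(A)$ be smooth, and put $F(x)=f(r+\delta x)$. For $\alpha\in A$, all finite differences of $F$ of order $\alpha$ vanish, so $\partial^\alpha B_mF=0$ by (B2). Thus $B_mF$ contains no monomial $x^\beta$ with $\beta\ge\alpha$ for some $\alpha\in A$, and hence $L(B_mF)=0$. By (B3), $L(F)=0$.
\end{proof}

Call a multi-index \emph{unbalanced} if it has two different nonzero entries.

\begin{theorem}\label{classify}
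\leavevmode
\begin{itemize}
\item[(a)] The spaces $E(z,w)$ with $z,w$ admissible are exactly the spaces $N(A)$ with $A$ a finite, permutation-invariant set of unbalanced multi-indices.
\item[(b)] If $z$ is admissible and $w$ is $z^{AS}$ or $z^{SS}$, then $E(z,w)$ is either all of $C^1(\RR^n)$ or exactly the space of $C^1$ functions that are multilinear plus additively separable.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For admissible $z$ and $w$, the set $A$ of Theorem~\ref{kernel} is permutation-invariant by \ANON. If $\alpha$ is not unbalanced, then $x^\alpha$ is a constant or a product term based at $0$, so $L(x^\alpha)=0$ by Lemma~\ref{young}.

Conversely, let $A$ be as in the statement. Passing to its minimal elements does not change $N(A)$, so assume that $A$ is an antichain. In dimension $n$, consider the rule
\[
\zeta(F)=\int_{[0,1]^n}\big(z^{SS}(0,y,F)+z^{SS}(y,\one,F)\big)\,dy .
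\]
Suppose $\partial_iF\ge0$ on the cube. Keep only the orders in which $x_i$ moves last on the way to $y$, and those in which it moves first on the way from $y$. Each event has probability $1/n$, and the two moves together cross the cube in direction $e_i$. Hence
\begin{equation}\label{eq:room}
\zeta_i(F)\ge\frac1n\int_{[0,1]^n}\partial_iF .
\end{equation}

We now perturb $\zeta$. Let $\phi$ be a smooth symmetric function of integral $1$, with compact support in $(0,1)^n$. For $\alpha\in A$, let $\bar\alpha$ be the mean of its nonzero entries. Put $c_i(\alpha)=\alpha_i-\bar\alpha$ if $\alpha_i>0$, and $c_i(\alpha)=0$ otherwise. The vector $c(\alpha)$ is nonzero and its entries sum to zero. Define
\[
\Lambda(F)=\sum_{\alpha\in A}c(\alpha)\,(-1)^{|\alpha|}\int F\,\partial^\alpha\phi .
\]
This linear map satisfies $\sum_i\Lambda_i=0$ and $\Lambda_{\sigma(i)}(F^\sigma)=\Lambda_i(F)$. Only terms with $\alpha_i\ge1$ contribute to $\Lambda_i$, so one integration by parts gives $|\Lambda_i(F)|\le C\int_{[0,1]^n}|\partial_iF|$ for some $C>0$. By (\ref{eq:room}), the map $\eta=\zeta+\Lambda/(nC)$ is a rule.

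For a polynomial $F$ we have $\Lambda(F)=\sum_{\alpha\in A}c(\alpha)\int\phi\,\partial^\alpha F$. So $\Lambda(x^\beta)=0$ unless $\beta\ge\alpha$ for some $\alpha\in A$, and $\Lambda(x^\alpha)=\alpha!\,c(\alpha)\ne0$ for $\alpha\in A$. Extend $\zeta$ and $\eta$ to admissible methods $z$ and $w$ by using $\zeta^{AS}$ in lower dimensions. Theorem~\ref{kernel} gives $E(z,w)=N(A)$.

(b) Consider the rules of $z$ and $w$ in dimension $n$. If they have the same value of $\theta$, they agree on polynomials by (\ref{eq:theta}), so $A=\emptyset$. Otherwise $L(x_i^2x_j)\ne0$ for all $i\ne j$. Every unbalanced multi-index dominates some $2e_i+e_j$, so $A=\{2e_i+e_j:i\ne j\}$. This applies in particular to the pair $z^{AS},z^{SS}$. Therefore $E(z,w)=E(z^{AS},z^{SS})$, and Theorem~\ref{baselines} with $R=Q=\RR^n$ identifies this space.
\end{proof}

\appendix

\section{A review of Bernstein polynomials}\label{app}

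Let $b_{m,l}(t)=\binom mlt^l(1-t)^{m-l}$. For a function $G$ defined at least on the grid $\{0,\frac1m,\dots,1\}^k$, set
\[
B_mG(x)=\sum_{\nu\in\{0,\dots,m\}^k}G(\nu/m)\prod_{j=1}^kb_{m,\nu_j}(x_j).
\]
Write $\Delta_jG(x)=G(x+e_j/m)-G(x)$ and $\Delta^\alpha=\prod_j\Delta_j^{\alpha_j}$. We use three classical facts.
\begin{itemize}
\item[(B1)] The operator $B_m$ is linear, commutes with permutations of the variables, and preserves the values at $0$ and $\one$.
\item[(B2)] If some $\alpha_j>m$, then $\partial^\alpha B_mG=0$. Otherwise,
\[
\partial^\alpha B_mG(x)=\sum_{0\le\nu\le m\one-\alpha}\Delta^\alpha G(\nu/m)\prod_{j=1}^k\frac{m!}{(m-\alpha_j)!}\,b_{m-\alpha_j,\nu_j}(x_j).
\]
In particular, $\Delta_iG\ge0$ implies $\partial_iB_mG\ge0$ on the cube.
\item[(B3)] If $F$ is $C^1$, then $B_mF\to F$ in the $C^1$ norm on $[0,1]^k$.
\end{itemize}
The first is immediate from the definition. The second follows from $b_{m,l}'=m(b_{m-1,l-1}-b_{m-1,l})$ and summation by parts. For the third, (B2) expresses $\partial_iB_mF(x)$ as the expectation of $m\Delta_iF$ at a random grid point whose mean square distance from $x$ is $O(1/m)$, uniformly in $x$. Uniform continuity of $\partial_iF$ gives $\partial_iB_mF\to\partial_iF$ uniformly. Since $B_mF(0)=F(0)$, the functions converge uniformly as well.

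\end{document}
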